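\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Thresholds for the Continuity of\\ Nearest-Neighbor Terminal Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The standard terminal embeddings of a set $X\subseteq\R^d$ extend a linear map by anchoring each query at its nearest neighbor in $X$, the distance to which they preserve exactly. Brugiapaglia, Chiclana, Hoheisel, and Iwen constructed embeddings of this form that are locally $\frac14$-H\"older on all tubes around $X$ of radius less than the reach $\tau_X$. We determine how far the radius can be increased. For $n$-point sets the threshold is $\sqrt2\,\tau_X$. At any fixed smaller multiple of $\tau_X$, dimension $\mathcal{O}(\varepsilon^{-2}\log n)$ suffices for an embedding of this form with distortion $\varepsilon$ that is $\frac12$-H\"older and preserves all nearest neighbors on the tube. At any larger multiple, continuity can require dimension $n-1$ when $\varepsilon$ is small. For general sets, and already for smooth curves, the threshold is $\tau_X$ itself. For small distortion, the lower bounds at both thresholds extend to all terminal embeddings that preserve either the nearest neighbor or the distance to it. Finally, we show that the best dimension-free H\"older exponent of the minimum-norm construction of Brugiapaglia et al.\ is exactly $\frac12$.
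\end{abstract}

\section{Introduction}\label{sec:intro}

Fix $\varepsilon\in(0,1)$ and a closed set $X\subseteq\R^d$ with at least two points. We call $f\colon\R^d\to\R^m$ a \emph{terminal embedding of $X$ with distortion $\varepsilon$} if
\begin{equation}\label{eq:terminal}
(1-\varepsilon)\|u-x\|\le\|f(u)-f(x)\|\le(1+\varepsilon)\|u-x\|\quad\forall\,x\in X\quad\forall\,u\in\R^d.
\end{equation}
We use the same name when $f$ is defined, and \eqref{eq:terminal} holds, only for $u$ in a \emph{tube} $X_r=\{u\in\R^d\colon d(u,X)<r\}$. The notion is due to Elkin, Filtser, and Neiman \cite{EFN}. It strengthens the conclusion of the Johnson--Lindenstrauss lemma \cite{JL}, in which the query $u$ must also belong to $X$. Improving on Mahabadi, Makarychev, Makarychev, and Razenshteyn \cite{MMMR}, Narayanan and Nelson \cite{NN} showed that $m=\mathcal{O}(\varepsilon^{-2}\log n)$ still suffices for $n$ points. Chiclana, Iwen, and Roach \cite{CIR} obtained $m=\mathcal{O}(\varepsilon^{-2}w(S_X)^2)$ for arbitrary sets. Here
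\[
S_X=\overline{\Big\{\frac{x-y}{\|x-y\|}\colon x\ne y\in X\Big\}}\qquad\text{and}\qquad w(S_X)=\mathbb{E}\sup_{s\in S_X}\ip{g}{s}
\]
are the set of unit secants of $X$ and its Gaussian width, with $g$ a standard Gaussian vector.

The embeddings in \cite{MMMR,NN,CIR} follow a common recipe. Let $N(u)$ be the set of points of $X$ closest to $u$, and pick $u_{NN}\in N(u)$. We say that $f\colon\R^d\to\R^{m+1}$ has \emph{nearest-neighbor form} if
\begin{equation}\label{eq:form}
f(u)=\Big(\Pi u_{NN}+z_u,\ \sqrt{\|u-u_{NN}\|^2-\|z_u\|^2}\Big)
\end{equation}
for some matrix $\Pi\in\R^{m\times d}$ and some vectors $z_u\in\R^m$ with $\|z_u\|\le\|u-u_{NN}\|$.

Brugiapaglia, Chiclana, Hoheisel, and Iwen \cite{BCHI} asked how regular such a map can be. They chose $z_u$ to be an admissible vector of minimum norm. For finite $X$ they proved that $f$ is then locally $\frac12$-H\"older at every $u\notin X$ with a unique nearest neighbor. For general $X$ they proved that it is locally $\frac14$-H\"older, with dimension-free constants, on $X_r$ for $r<\tau_X$. The \emph{reach} $\tau_X$ \cite{Federer} is the supremum of those $r$ for which $N(u)$ is a single point throughout $X_r$. Both results therefore stop where $u_{NN}$ begins to jump. It is not clear that they have to, since a well-chosen jump of $z_u$ could cancel the jump of $\Pi u_{NN}$. In this paper we find the radius up to which such a cancellation is possible.

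\subsection{Motivation for exactness}

We consider two ways in which an embedding can treat the nearest neighbor without error. Both are required only at those $u$ in the domain for which $N(u)=\{x\}$ is a single point.

\begin{itemize}
\item \textbf{(E) Exact distance:} $\|f(u)-f(x)\|=\|u-x\|$. Every map of the form \eqref{eq:form} has this property. A lower bound under (E) thus applies to every choice of $\Pi$ and every rule for selecting $z_u$, and it remains valid if $\Pi$ is replaced by a nonlinear map.

\item \textbf{(N) Correct neighbor:} $\|f(u)-f(x)\|\le\|f(u)-f(y)\|$ for all $y\in X$. This is the property one would like in compressive nearest-neighbor classification, the application of terminal embeddings studied in \cite{CIR}.
\end{itemize}

\subsection{Contributions}

Throughout, $c$ and $C$ denote positive absolute constants. The reach of a finite set is half of its minimum distance. Our first result shows that for finite sets continuity survives beyond the reach, and that it ends at $\sqrt2\,\tau_X$.

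\begin{theorem}[Finite case]\label{thm:finite}
Let $\varepsilon,\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item Let $X\subseteq\R^d$ have $n$ points and let $r=\sqrt{2(1-\delta)}\,\tau_X$. There is a terminal embedding $f\colon\R^d\to\R^{m+1}$ of nearest-neighbor form, with distortion $\varepsilon$ and
\[
m=\mathcal{O}\big((\varepsilon^{-2}\delta^{-1}+\delta^{-3})\log n\big),
\]
such that for all $u,\tilde u\in X_r$ and $x\in X$,
\begin{align}
\|f(u)-f(x)\|&=\|u-x\|&&\text{if }\|u-x\|\le r,\label{eq:short}\\
\|f(u)-f(x)\|&>r&&\text{if }\|u-x\|>r,\label{eq:long}\\
\|f(u)-f(\tilde u)\|&\le K\tau_X^{1/2}\|u-\tilde u\|^{1/2}&&\text{if }\|u-\tilde u\|\le\tau_X.\label{eq:holder}
\end{align}
The constant $K$ depends only on $\varepsilon$ and $\delta$. In particular, on $X_r$ the map $f$ is continuous and satisfies both {\rm(E)} and {\rm(N)}.

\item Let $X=\{e_1,\dots,e_n\}\subseteq\R^n$, let $r=\sqrt{2(1+\delta)}\,\tau_X$, and suppose that $\varepsilon\le\sqrt\delta/8$. Every continuous terminal embedding $f\colon X_r\to\R^m$ with distortion $\varepsilon$ that satisfies {\rm(E)} or {\rm(N)} has $m\ge n-1$.

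\item If $d$ is large enough in terms of $\delta$, there is a set $X\subseteq\R^d$ of $\binom{d+2}{2}$ points with the following property. For every $\varepsilon\in(0,1)$, a terminal embedding of nearest-neighbor form with distortion $\varepsilon$ that is continuous on $X_r$, where $r=\sqrt{2(1+\delta)}\,\tau_X$, has $m\ge d$.
\end{enumerate}
\end{theorem}

For general sets of positive reach, the radius in \cite{BCHI} cannot be increased by any factor larger than one.

\begin{theorem}[General case]\label{thm:general}
Let $\delta\in(0,1)$, and write $r=(1+\delta)\tau_X$.
\begin{enumerate}[(i)]
\item For every $q\ge1$ there is a smooth submanifold $X\subseteq\R^{2^q+q+1}$, diffeomorphic to the sphere $S^q$ and with $w(S_X)^2\le Cq$, with the following property. If $\varepsilon\le c\delta$, every continuous terminal embedding $f\colon X_r\to\R^m$ with distortion $\varepsilon$ that satisfies {\rm(E)} or {\rm(N)} has $m\ge2^q-1$.

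\item For every $d\ge3$ there is a smooth simple closed curve $X\subseteq\R^d$, with $w(S_X)\le2$, with the following property. For every $\varepsilon\in(0,1)$, a terminal embedding of nearest-neighbor form with distortion $\varepsilon$ that is continuous on $X_r$ has $m\ge d$.
\end{enumerate}
\end{theorem}

For the manifold in part (i), continuity and (E) are available in dimension $\mathcal{O}(\varepsilon^{-2}q)$ inside the reach. Slightly outside it, the dimension must be exponential in $q$.

\begin{remark}\label{rem:needed}
Some exactness hypothesis is needed in these lower bounds. Let $g$ be any terminal embedding into $\R^m$ with distortion less than $\varepsilon$. Take a locally finite partition of unity $(\varphi_i)$ on $\R^d\setminus X$, with $\varphi_i$ supported in a ball $B(u_i,\theta\,d(u_i,X))$. Put $z=\sum_i\varphi_ig(u_i)$ and $h^2=\sum_i\varphi_i\|g(u_i)-z\|^2$. Then
\[
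\|(z,h)-(g(x),0)\|^2=\sum_i\varphi_i\|g(u_i)-g(x)\|^2.
\]
For small $\theta$, the map equal to $(z,h)$ off $X$ and to $(g,0)$ on $X$ is therefore a continuous terminal embedding with distortion $\varepsilon$. Our theorems show that, for the sets above, any low-dimensional construction that is continuous past the threshold has to give up the recipe \eqref{eq:form}. We do not decide what happens at the critical radius $\sqrt2\,\tau_X$, and we have not optimized the dependence on $\delta$ in Theorem~\ref{thm:finite}(i).
\end{remark}

Our last result concerns the exponent. By the \emph{minimum-norm embedding} we mean the map constructed in \cite{BCHI} for sets of positive reach. It depends on a matrix $\Pi\in\R^{m\times d}$ and a finite cover $\mathcal{C}\subseteq S_X$, and we recall its definition in Section~\ref{sec:previous}.

\begin{theorem}[Sharp exponent]\label{thm:exponent}
Let $f$ be the minimum-norm embedding of $X$ with distortion $\varepsilon$, for any admissible $\Pi$ and $\mathcal{C}$.
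\begin{enumerate}[(i)]
\item If $0<r<\tau_X$ and $L=(1-r/\tau_X)^{-1}$, then
\[
\|f(u)-f(\tilde u)\|\le2L\|u-\tilde u\|+(10Lr)^{1/2}\|u-\tilde u\|^{1/2}\quad\forall\,u,\tilde u\in X_r.
\]
Moreover, $f$ is Lipschitz on $X_r$, with a constant depending on $\Pi$, $\mathcal{C}$, $\varepsilon$, and $L$.

\item If $X=\{e_1,\dots,e_n\}\subseteq\R^{n+1}$ and $n\ge m+2$, there are points $u\ne\tilde u$ at distance $\frac14<\frac{\tau_X}{2}$ from $X$ such that
\[
\|u-\tilde u\|\le Cm^8n^{-2}\quad\text{and}\quad\|f(u)-f(\tilde u)\|\ge c\,\varepsilon^{1/2}m^{-3/4}\|u-\tilde u\|^{1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) raises the exponent in \cite{BCHI} from $\frac14$ to $\frac12$ and makes the constant independent of $\varepsilon$. For fixed $\varepsilon$ and $m=\mathcal{O}(\varepsilon^{-2}\log n)$, the $\theta$-H\"older quotient of the pair in part (ii) is at least $n^{2\theta-1-o(1)}$ whenever $\frac12<\theta\le1$. So for this construction no exponent above $\frac12$ holds with neighborhood sizes and constants that depend only on $\varepsilon$ and $d(u,X)$, as they do in \cite{BCHI}. The Lipschitz constant in this example is at least $n^{1-o(1)}$, however $\Pi$ is chosen.
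\end{remark}

\subsection{Previous work}\label{sec:previous}

A matrix $\Pi$ has \emph{$\gamma$-convex hull distortion} for $S_X$ if $\big|\|\Pi y\|-\|y\|\big|<\gamma$ for all $y\in\operatorname{conv}(S_X)$. We need three known facts about such matrices. They are collected in \cite[Section 1.3]{BCHI}.

\begin{lemma}[\cite{NN,CIR}]\label{lem:known}
Let $\gamma,\varepsilon\in(0,1)$.
\begin{enumerate}[(a)]
\item If $X$ has $n$ points, some $\Pi\in\R^{m\times d}$ with $m=\mathcal{O}(\gamma^{-2}\log n)$ has $\gamma$-convex hull distortion for $S_X$.
\item Let $\Pi$ have $\gamma$-convex hull distortion for $S_X$, and let $\mathcal{C}\subseteq S_X$ be finite. For each $v\in\R^d$ there is $z\in\R^m$ with $\|z\|\le\|v\|$ and $|\ip{z}{\Pi w}-\ip{v}{w}|\le\gamma\|v\|$ for all $w\in\mathcal{C}$.
\item If $\Pi$ has $\frac{\varepsilon}{60}$-convex hull distortion for $S_X$, the vectors $z_u$ can be chosen so that \eqref{eq:form} is a terminal embedding with distortion $\varepsilon$.
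\end{enumerate}
\end{lemma}

For $\kappa>0$ and a finite set $\mathcal{C}\subseteq S_X$, let
\begin{equation}\label{eq:beta}
\beta(v)=\operatorname{argmin}\big\{\|z\|\colon|\ip{z}{\Pi w}-\ip{v}{w}|\le\kappa\|v\|\ \ \forall\,w\in\mathcal{C}\big\}.
\end{equation}
The minimum-norm embedding is \eqref{eq:form} with $z_u=\beta(u-u_{NN})$ and $\kappa=\frac{\varepsilon}{30}$. Here $\Pi$ and $\mathcal{C}$ are \emph{admissible} if $\Pi$ has $\frac{\varepsilon}{240}$-convex hull distortion for $S_X$ and $\mathcal{C}$ is an $\frac{\varepsilon}{40}$-cover of $S_X$. For finite sets, \cite{BCHI} also uses a variant in which $\kappa=\frac{\varepsilon}{10}$, the convex hull distortion is $\frac{\varepsilon}{60}$, and $\mathcal{C}$ consists of the unit secants issuing from $u_{NN}$. In both versions $\Pi$ has $\frac\kappa6$-convex hull distortion.

We know of no earlier lower bounds for the continuity of \eqref{eq:form}. Chatziafratis and Indyk \cite{CI} proved lower bounds for \emph{ordinal} terminal embeddings, which must preserve the order of the distances to all terminals. That obstruction does not involve continuity. Ours does, since (E) alone is available in low dimension on all of $\R^d$.

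Several of our tools are classical. The constant $\sqrt2$ has the same origin as in Rankin's bound for spherical codes \cite{Rankin}: points at mutual distances at least $2\tau$ that lie at distance less than $\sqrt2\,\tau$ from $u$ make pairwise obtuse angles at $u$. We linearize distance constraints by the usual lifting to a paraboloid \cite{ES}. Lemma~\ref{lem:rank} is an instance of the linear algebra method, as used for two-distance sets in \cite{LRS}. The exponent $\frac12$ is familiar from the sensitivity analysis of convex programs \cite{BS}. To show that it occurs for \emph{every} admissible $\Pi$, we use the following bound of Dadush, Eisenbrand, Pinchasi, Rothvoss, and Singer on the circuit imbalance measure.

\begin{theorem}[\cite{DEPRS}]\label{thm:circuit}
Let $b_1,\dots,b_N\in\R^m$ be nonzero and pairwise non-parallel, with $N>m$. Then there are a minimal linearly dependent subfamily $(b_i)_{i\in I}$, a nontrivial relation $\sum_{i\in I}\alpha_ib_i=0$, and distinct $j,k\in I$ such that $|\alpha_k|\ge cNm^{-4}|\alpha_j|$.
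\end{theorem}

\subsection{Roadmap}

Section~\ref{sec:ties} contains the two obstructions behind the lower bounds on the dimension. Theorems~\ref{thm:finite}, \ref{thm:general}, and~\ref{thm:exponent} are proved in Sections~\ref{sec:finite}, \ref{sec:general}, and~\ref{sec:exponent}.

\section{Continuity and ties}\label{sec:ties}

Conditions (E) and (N) say nothing about queries with several nearest neighbors. For a continuous map, however, they force all of these neighbors onto a common sphere in the target.

\begin{lemma}\label{lem:ties}
Let $f\colon X_r\to\R^m$ be continuous and satisfy {\rm(E)} or {\rm(N)}. For each $u\in X_r$, the distance $\|f(u)-f(x)\|$ is the same for all $x\in N(u)$.
\end{lemma}

\begin{proof}
We may assume that $u\notin X$. Let $x\in N(u)$ and $u_s=x+s(u-x)$ with $0<s<1$. The closed ball with center $u_s$ and radius $\|u_s-x\|$ lies in the open ball $B(u,\|u-x\|)$, except for the point $x$. Hence $N(u_s)=\{x\}$ and $u_s\in X_r$. Let $s\to1$. Under (E) we get $\|f(u)-f(x)\|=d(u,X)$. Under (N) we get $\|f(u)-f(x)\|=\inf_{y\in X}\|f(u)-f(y)\|$. Neither value depends on $x$.
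\end{proof}

The first obstruction makes no assumption on the form of $f$.

\begin{lemma}\label{lem:rank}
Let $X\subseteq S^{d-1}$, $r>1$, $\varepsilon\le\frac18$, and $n\ge2$. Suppose that $x_1,\dots,x_n\in X$ and $u_1,\dots,u_n\in X_r$ satisfy
\[
x_i\in N(u_j)\quad\forall\,i\ne j,\qquad\|u_j-x_j\|^2\ge(1+6\varepsilon)\,d(u_j,X)^2\quad\forall\,j.
\]
Then every continuous terminal embedding $f\colon X_r\to\R^m$ with distortion $\varepsilon$ that satisfies {\rm(E)} or {\rm(N)} has $m\ge n-1$.
\end{lemma}

\begin{proof}
Put $u_0=0$, so that $u_0\in X_r$ and $N(u_0)=X$. For $0\le j\le n$, let $\rho_j$ be the common distance given by Lemma~\ref{lem:ties} at $u_j$, and define
\[
Q_j(z)=\|z-f(u_j)\|^2-\rho_j^2,\qquad z\in\R^m.
\]
Then $Q_j(f(x_i))=0$ whenever $i\ne j$. Since $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^2<1+6\varepsilon$, condition \eqref{eq:terminal} gives $Q_i(f(x_i))>0$ for $1\le i\le n$.

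Suppose that $\sum_{j=0}^n\alpha_jQ_j=0$. Evaluating at $f(x_i)$ gives $\alpha_i=0$ for $i\ge1$, and then $\alpha_0=0$ because $Q_0\ne0$. So $Q_0,\dots,Q_n$ are linearly independent. They lie in the span of $1,z_1,\dots,z_m,\|z\|^2$, whence $n+1\le m+2$.
\end{proof}

The second obstruction uses the linearity of $\Pi$, and in return it works for every distortion.

\begin{lemma}\label{lem:quadric}
Let $d\ge2$, let $n=\binom{d+2}{2}$, and let $U_1,\dots,U_n$ be nonempty open subsets of $S^{d-1}$. There are points $x_i\in U_i$ with the following property. If $X\subseteq S^{d-1}$ contains $x_1,\dots,x_n$ and $r>1$, then every terminal embedding of $X$ of nearest-neighbor form that is continuous on $X_r$ has $m\ge d$.
\end{lemma}

\begin{proof}
Let $V$ be the space of restrictions to $S^{d-1}$ of polynomials of degree at most two, so that $\dim V\le n$. By analyticity, a nonzero element of $V$ does not vanish identically on any $U_i$. We can therefore choose the $x_i\in U_i$ one at a time so that the subspace of $V$ vanishing at the chosen points loses a dimension at each step, until it is trivial.

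Write $f(0)=(z,h)$, and note that $f(x)=(\Pi x,0)$ on $X$. By Lemma~\ref{lem:ties}, the function $\|\Pi x-z\|^2$ is constant on $N(0)=X$. By the choice of the $x_i$, it is constant on $S^{d-1}$. Averaging over $x$ and $-x$ shows that $\|\Pi x\|$ is constant on $S^{d-1}$. This constant is nonzero by \eqref{eq:terminal}, so $\Pi$ is injective.
\end{proof}

\section{Finite case (proof of Theorem \ref{thm:finite})}\label{sec:finite}

Most of this section concerns part (i). We define $f$ through an optimization problem that does not refer to $u_{NN}$ and in which all short distances are equality constraints. The main task is to show that this problem is feasible and has a nonnegative value.

\subsection{The optimization problem}

Rescale $X$ so that its minimum distance is $\sqrt2$. Then $\tau_X=1/\sqrt2$ and $r^2=1-\delta$. Set
\[
\mu=\min\Big\{\varepsilon,\frac\delta4\Big\},\qquad\eta=\frac{\mu\sqrt\delta}{100},\qquad\gamma=\frac{\eta}{32}.
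\]
Let $\Pi_0\in\R^{m\times d}$ have $\gamma$-convex hull distortion for $S_X$. By Lemma~\ref{lem:known}(a), we can take $m$ as in the theorem. We work with the slightly contracted matrix
\[
\Pi=\sqrt{1-\eta}\,\Pi_0.
\]
The error allowed in a squared distance $s$ will be
\[
\omega(s)=\min\big\{\varepsilon s,\tfrac12(s-r^2)_+\big\},
\]
where $t_+=\max\{t,0\}$. The function $\omega$ is $1$-Lipschitz and vanishes on $[0,r^2]$. Since $(1-\frac\delta2)^2\ge r^2$, it also satisfies
\begin{equation}\label{eq:omega}
\omega(s)\ge\mu s\quad\forall\,s\ge1-\tfrac\delta2.
\end{equation}
For $u\in X_r$, consider the problem
\begin{equation}\label{eq:primal}\tag{P$_u$}
\begin{aligned}
&\max_{z\in\R^m,\ \sigma\in\R}\quad\sigma-\|z\|^2\\
&\text{s.t.}\quad\big|\sigma-2\ip{z}{\Pi x}+\|\Pi x\|^2-\|u-x\|^2\big|\le\omega(\|u-x\|^2)\quad\forall\,x\in X.
\end{aligned}
\end{equation}
If $H=\sigma-\|z\|^2$ is nonnegative, then $\sigma-2\ip{z}{\Pi x}+\|\Pi x\|^2$ is the squared distance from $(z,\sqrt H)$ to $(\Pi x,0)$.

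The dual objective is defined, for signed weights $a\in\R^X$ with $\sum_xa_x=1$, by
\[
\Lambda_u(a)=\sum_xa_x\big(\|u-x\|^2-\|\Pi x\|^2\big)+\Big\|\sum_xa_x\Pi x\Big\|^2+\sum_x|a_x|\,\omega(\|u-x\|^2).
\]

\subsection{A lower bound for the dual objective}

In the next lemma, the contraction of $\Pi_0$ pays for the positive weights, and the tolerance $\omega$ pays for negative weights on distant terminals. Negative weights on nearby terminals are controlled by the obtuse angles at $u$.

\begin{lemma}\label{lem:dual}
Let $u\in X_r$ and $\sum_xa_x=1$, and write $W=\sum_x|a_x|\|u-x\|^2$. Then $\Lambda_u(a)\ge\frac\eta4W$.
\end{lemma}

\begin{proof}
Since $\sum_xa_x=1$, translating $X$ and $u$ together does not change $\Lambda_u(a)$. So assume that $0\in N(u)$. Write
\[
p_x=x-u,\qquad y=\sum_xa_xx,\qquad M=\sum_x|a_x|\|x\|,\qquad D=\|y-u\|=\Big\|\sum_xa_xp_x\Big\|.
\]
For every $x\in X$ we have $\|u\|\le\|p_x\|$ and hence $\|x\|\le2\|p_x\|$. Expanding the definition of $\Lambda_u$ gives
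\begin{equation}\label{eq:expand}
\begin{aligned}
\Lambda_u(a)={}&(1-\eta)\Big[\|u\|^2-2\ip{u}{y}+\|\Pi_0y\|^2+\sum_xa_x\big(\|x\|^2-\|\Pi_0x\|^2\big)\Big]\\
&+\eta\sum_xa_x\|p_x\|^2+\sum_x|a_x|\,\omega(\|p_x\|^2).
\end{aligned}
\end{equation}

We first bound the bracket. Since $y\in M\operatorname{conv}(S_X)$, we have $\|\Pi_0y\|\ge\|y\|-\gamma M$. We claim that
\begin{equation}\label{eq:bracket}
\|u\|^2-2\ip{u}{y}+\|\Pi_0y\|^2\ge(D-\gamma M)_+^2-2\gamma M\|u\|.
\end{equation}
If $\|y\|\ge\gamma M$, the left side is at least $D^2-2\gamma M\|y\|+\gamma^2M^2$, and we use $\|y\|\le D+\|u\|$. If $\|y\|<\gamma M$, the left side is at least $\|u\|^2-2\gamma M\|u\|$, and we use $D-\gamma M\le\|u\|$. This proves \eqref{eq:bracket}. Next, $2\gamma M\|u\|\le4\gamma W$ and
\[
\Big|\sum_xa_x\big(\|x\|^2-\|\Pi_0x\|^2\big)\Big|\le3\gamma\sum_x|a_x|\|x\|^2\le12\gamma W.
\]
As $16\gamma=\eta/2$, the bracket is at least $(D-\gamma M)_+^2-\frac\eta2W$.

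Now let $J=\{x\in X\colon\|p_x\|^2\le1-\frac\delta2\}$, and put
\[
A_+=\sum_{x\in J}(a_x)_+,\qquad A=\sum_{x\in J}(-a_x)_+,\qquad F=\sum_{x\notin J}|a_x|\|p_x\|^2.
\]
By \eqref{eq:omega}, the second line of \eqref{eq:expand} is at least $\eta(W-2A-2F)+\mu F$. Since $2\eta\le\mu/2$, we obtain
\begin{equation}\label{eq:main}
\Lambda_u(a)\ge\frac\eta2W+\frac12(D-\gamma M)_+^2+\frac\mu2F-2\eta A.
\end{equation}
We distinguish two cases.

\medskip\noindent\textbf{Case 1: $F\ge\sqrt\delta A/20$.} Then $\frac\mu2F\ge\frac52\eta A$, and the lemma follows from \eqref{eq:main}.

\medskip\noindent\textbf{Case 2: $F<\sqrt\delta A/20$.} Outside $J$ we have $\|p_x\|^2\ge\frac12$. Therefore
\[
\sum_{x\notin J}|a_x|\le2F\le\frac A{10}\qquad\text{and}\qquad\sum_{x\notin J}|a_x|\|p_x\|\le\sqrt2F\le\frac{\sqrt\delta A}{10}.
\]
Since $\sum_xa_x=1$, it follows that $1+\frac9{10}A\le A_+\le1+\frac{11}{10}A$. In particular, both $\|a\|_1$ and $W$ are at most $3(1+A)$. The Cauchy--Schwarz inequality then gives
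\begin{equation}\label{eq:M}
M^2\le4\|a\|_1W\le12W+36A(1+A).
\end{equation}

For distinct $x,x'\in J$ we have
\[
2\ip{p_x}{p_{x'}}=\|p_x\|^2+\|p_{x'}\|^2-\|x-x'\|^2\le-\delta.
\]
Hence the vectors $P=\sum_{x\in J}(a_x)_+p_x$ and $Q=\sum_{x\in J}(-a_x)_+p_x$ satisfy
\[
\|P-Q\|^2\ge-4\ip{P}{Q}\ge2\delta A_+A\ge\tfrac95\delta A(1+A).
\]
Consequently,
\begin{equation}\label{eq:D}
D\ge\|P-Q\|-\frac{\sqrt\delta A}{10}\ge\sqrt{\delta A(1+A)}.
\end{equation}
For $s,t\ge0$ we have $\frac12(s-t)_+^2\ge\frac14s^2-t^2$. Together with \eqref{eq:M}, \eqref{eq:D}, and $\delta\ge400\eta$, this yields
\[
\frac12(D-\gamma M)_+^2\ge\Big(\frac\delta4-36\gamma^2\Big)A(1+A)-12\gamma^2W\ge2\eta A-\frac\eta4W.
\]
Substituting into \eqref{eq:main} completes the proof.
\end{proof}

The same estimate gives both the existence and the regularity of the solution.

\begin{lemma}\label{lem:solution}
For every $u\in X_r$, problem \eqref{eq:primal} has a unique solution $(z(u),\sigma(u))$, and its value $H(u)$ is nonnegative. If $u,\tilde u\in X_r$ and $\|u-\tilde u\|\le1$, then
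\[
\|z(u)-z(\tilde u)\|^2+|H(u)-H(\tilde u)|\le\frac{80}\eta\|u-\tilde u\|.
\]
\end{lemma}

\begin{proof}
Write $\ell_x=\|u-x\|^2-\|\Pi x\|^2$ and $\omega_x=\omega(\|u-x\|^2)$. Suppose that \eqref{eq:primal} is infeasible. Then the subspace of $\R^X$ formed by the vectors $(\sigma-2\ip{z}{\Pi x})_x$ misses the compact box $\prod_x[\ell_x-\omega_x,\ell_x+\omega_x]$. Separating the two gives $b\in\R^X$ with
\[
\sum_xb_x=0,\qquad\sum_xb_x\Pi x=0,\qquad\sum_x\big(b_x\ell_x+|b_x|\omega_x\big)<0.
\]
Then $\Lambda_u(a+sb)\to-\infty$ as $s\to\infty$, contrary to Lemma~\ref{lem:dual}. So the problem is feasible.

The constraint for $x=u_{NN}$ is an equality, and it reads
\begin{equation}\label{eq:anchor}
\sigma-\|z\|^2=\|u-u_{NN}\|^2-\|z-\Pi u_{NN}\|^2.
\end{equation}
After eliminating $\sigma$, we are thus projecting $\Pi u_{NN}$ onto a nonempty polyhedron. The solution exists and is unique, and $H(u)\le1$.

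The constraints are affine, so Lagrange multipliers exist. They give $a\in\R^X$ such that
\[
\sum_xa_x=1,\qquad z(u)=\sum_xa_x\Pi x,\qquad a_x\big(\sigma(u)-2\ip{z(u)}{\Pi x}-\ell_x\big)=|a_x|\omega_x\quad\forall\,x.
\]
Summing the last identity over $x$ shows that $H(u)=\Lambda_u(a)$. By Lemma~\ref{lem:dual}, $H(u)\ge0$ and $W\le4/\eta$. Since $\|u-x\|^2\ge\frac12$ for $x\ne u_{NN}$, we also have $\|a\|_1\le1+4W$.

Let $t=\|u-\tilde u\|\le1$. By symmetry we may assume that $H(\tilde u)\ge H(u)$. Multiply the constraints for $\tilde u$ by the multipliers $a_x$ for $u$, and sum. Since $\sum_xa_x\Pi x=z(u)$, this gives
\[
H(\tilde u)+\|z(\tilde u)-z(u)\|^2\le\Lambda_{\tilde u}(a).
\]
Now $\big|\|\tilde u-x\|^2-\|u-x\|^2\big|\le t(2\|u-x\|+1)\le t(\|u-x\|^2+2)$, and $\omega$ is $1$-Lipschitz. Hence
\[
\Lambda_{\tilde u}(a)\le\Lambda_u(a)+2t(W+2\|a\|_1)\le H(u)+2t(2+9W)\le H(u)+\frac{80}\eta t.\qedhere
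\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

\begin{proof}[Proof of part (i)]
For $u\in X_r$, define $f(u)=(z(u),\sqrt{H(u)})$. By \eqref{eq:anchor}, this has the form \eqref{eq:form} with $z_u=z(u)-\Pi u_{NN}$. In particular, $f(x)=(\Pi x,0)$ on $X$. The constraints of \eqref{eq:primal} now state that
\[
\big|\|f(u)-f(x)\|^2-\|u-x\|^2\big|\le\omega(\|u-x\|^2).
\]
This gives \eqref{eq:terminal} on $X_r$ because $\omega(s)\le\varepsilon s$. It gives \eqref{eq:short} because $\omega=0$ on $[0,r^2]$, and \eqref{eq:long} because $s-\omega(s)>r^2$ for $s>r^2$. Since $|\sqrt s-\sqrt t|^2\le|s-t|$, Lemma~\ref{lem:solution} gives \eqref{eq:holder} with $K^2=80\sqrt2/\eta$.

Finally, $\Pi$ has $(\gamma+\eta)$-convex hull distortion, and $\gamma+\eta<\varepsilon/60$. We may therefore define $f$ outside $X_r$ by Lemma~\ref{lem:known}(c).
\end{proof}

\begin{proof}[Proof of part (ii)]
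Here $\tau_X=1/\sqrt2$ and $r=\sqrt{1+\delta}$. Let $t=\frac34\sqrt\delta$, $x_j=e_j$, and $u_j=-te_j$. Then $\|u_j-x_i\|^2=1+t^2<r^2$ for $i\ne j$, while
\[
\|u_j-x_j\|^2=(1+t)^2\ge(1+t)(1+t^2)\ge(1+6\varepsilon)(1+t^2).
\]
Lemma~\ref{lem:rank} applies.
\end{proof}

\begin{proof}[Proof of part (iii)]
For large $d$ there are $\binom{d+2}{2}$ unit vectors whose pairwise inner products are less than $\delta/3$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Apply Lemma~\ref{lem:quadric} to neighborhoods of these vectors on which the same inequalities hold, and let $X$ consist of the resulting points. Then $2\tau_X^2\ge1-\delta/3$, so $r^2\ge(1+\delta)(1-\delta/3)>1$, as the lemma requires.
\end{proof}

\begin{remark}
Part (ii) is stable under small violations of (E). Suppose only that the distance to a unique nearest neighbor is preserved within a factor $1\pm\zeta$, where $\zeta<1$. By the limiting argument of Lemma~\ref{lem:ties}, the same holds for all nearest neighbors. The matrix with entries $\delta^{-1/2}\big(\|f(u_j)-f(x_i)\|^2-1-t^2\big)$ has rank at most $m+2$. Its diagonal entries are at least $\delta^{-1/2}(2t-8\varepsilon)\ge\frac12$, and its other entries are at most $\xi=6\zeta/\sqrt\delta$ in absolute value. For $\frac1{2\sqrt n}\le\xi<\frac14$, Alon \cite{Alon} showed that such a matrix has rank at least $c\,\xi^{-2}\log n/\log(1/\xi)$. Thus, past the threshold, a continuous embedding pays almost the full Johnson--Lindenstrauss dimension for the accuracy it has at the nearest neighbor alone.
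\end{remark}

\section{General case (proof of Theorem \ref{thm:general})}\label{sec:general}

Both examples are small perturbations of a great subsphere inside $S^{d-1}$. The origin then has all of $X$ as its set of nearest neighbors, while the reach remains close to one.

\subsection{The reach of a perturbed sphere}

We use Federer's criterion \cite[Theorem 4.18]{Federer}: a closed submanifold $X$ has reach at least $\tau$ if and only if $d(x'-x,T_xX)\le\|x'-x\|^2/(2\tau)$ for all $x,x'\in X$. Derivatives are measured in the operator norm.

\begin{lemma}\label{lem:reach}
Let $\delta\in(0,1)$ and $a=\sqrt{\delta/24}$. Let $G=(G_1,G_2)\colon\R^{q+1}\to\R^{q+1}\times\R^{d-q-1}$ be smooth, with
\[
\|DG_1\|,\|D^2G_1\|\le a^2\qquad\text{and}\qquad\|DG_2\|,\|D^2G_2\|\le a
\]
everywhere. Put $\Psi(y)=(y,0)+G(y)$. Then $X=\Psi(S^q)$ is a smoothly embedded sphere, and $(1+\delta)\tau_X\ge1+\frac\delta2$.
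\end{lemma}

\begin{proof}
The first component shows that $\|\Psi(y')-\Psi(y)\|\ge(1-a^2)\|y'-y\|$ for all $y,y'$, so $\Psi$ is an embedding. Let $y,y'\in S^q$ and $s=\|y'-y\|$. Then $y'-y=\xi-\frac{s^2}2y$ with $\xi\perp y$, and $D\Psi(y)\xi$ is tangent to $X$ at $\Psi(y)$. By Taylor's formula, the two components of
\[
\Psi(y')-\Psi(y)-D\Psi(y)\xi
\]
have norms at most $\frac{s^2}2(1+2a^2)$ and $\frac{s^2}2\cdot2a$. The norm of this vector is therefore at most $\frac{s^2}2(1+4a^2)$. Federer's criterion gives
\[
\tau_X\ge\frac{(1-a^2)^2}{1+4a^2}\ge1-6a^2=1-\frac\delta4,
\]
and $(1+\delta)(1-\frac\delta4)\ge1+\frac\delta2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}[Proof of part (i)]
We raise exponentially many bumps on $S^q$, each in its own new coordinate direction. A ball of radius $\frac12$ covers at most a fraction $2^{-q}$ of $S^q$, by the monotonicity of surface area of convex bodies. Hence we can choose $n=2^q$ points $p_1,\dots,p_n\in S^q$ at mutual distances at least $\frac12$.

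Fix a smooth function $\psi\colon\R\to[0,1]$ with $\psi(0)=1$ that vanishes on $[\frac1{25},\infty)$. The functions $\psi_i(y)=\psi(\|y-p_i\|^2)$ have disjoint supports, and their first two derivatives are bounded by an absolute constant. For $h\in(0,1)$, put
\[
G_1(y)=\sum_{i=1}^n\big(\cos(h\psi_i(y))-1\big)y\in\R^{q+1},\qquad G_2(y)=\sum_{i=1}^n\sin(h\psi_i(y))\,e_i\in\R^n.
\]
The first two derivatives of $G_1$ are bounded by $Ch^2$, and those of $G_2$ by $Ch$. So Lemma~\ref{lem:reach} applies when $h$ is a sufficiently small absolute multiple of $\sqrt\delta$. Let $X=\Psi(S^q)$ be the resulting manifold. Since the supports are disjoint, $X$ lies in the unit sphere of $\R^{q+1}\times\R^n$.

A unit secant of $X$ has at most two nonzero coordinates in the factor $\R^n$. Therefore
\[
w(S_X)\le\sqrt{q+1}+\sqrt2\;\mathbb{E}\max_{i\le n}|g_i|\le C\sqrt q.
\]

Let $x_j=\Psi(p_j)$ and $u_j=(0,-\sqrt\delta\,e_j)$. For $y\in S^q$ we have
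\[
\|u_j-\Psi(y)\|^2=1+\delta+2\sqrt\delta\sin(h\psi_j(y)).
\]
Hence $x_i\in N(u_j)$ for $i\ne j$, and $d(u_j,X)=\sqrt{1+\delta}<1+\frac\delta2\le r$. Moreover,
\[
\|u_j-x_j\|^2\ge(1+\sqrt\delta\sin h)\,d(u_j,X)^2.
\]
If $\varepsilon\le c\delta$ with $c$ small enough, then $\varepsilon\le\frac18$ and $\sqrt\delta\sin h\ge6\varepsilon$. Lemma~\ref{lem:rank} gives $m\ge2^q-1$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $n=\binom{d+2}{2}$. Fix distinct points $p_1,\dots,p_n\in S^1$ and smooth functions $\psi_i$ on $\R^2$ with disjoint compact supports and $\psi_i(p_i)=1$. Lemma~\ref{lem:quadric} provides points $x_i\in S^{d-1}$ as close to $(p_i,0)$ as we wish. Write $x_i=\exp(A_i)(p_i,0)$ with $A_i$ skew-symmetric and correspondingly small, and put
\[
\Psi(y)=\exp\Big(\sum_i\psi_i(y)A_i\Big)(y,0),\qquad X=\Psi(S^1)\subseteq S^{d-1}.
\]
As the $A_i$ tend to zero, $\Psi(y)-(y,0)$ tends to zero in $C^2(\R^2)$. So, when they are small enough, Lemma~\ref{lem:reach} shows that $X$ is a smooth simple closed curve with $r>1$. We can also ensure that $S_X$ lies within distance $1/(2\sqrt d)$ of $S^1\times\{0\}$, and then $w(S_X)\le\sqrt2+\frac12<2$. Since $X$ contains all the $x_i$, Lemma~\ref{lem:quadric} gives $m\ge d$.
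\end{proof}

\section{The H\"older exponent (proof of Theorem \ref{thm:exponent})}\label{sec:exponent}

In this section $\kappa\le\frac1{10}$, the matrix $\Pi$ has $\frac\kappa6$-convex hull distortion for $S_X$, and $\beta$ is given by \eqref{eq:beta}. By Lemma~\ref{lem:known}(b), $\beta(v)$ exists and $\|\beta(v)\|\le\|v\|$. We write
\[
\Phi(v)=\Big(\beta(v),\sqrt{\|v\|^2-\|\beta(v)\|^2}\Big),\qquad\text{so that}\qquad f(u)=(\Pi u_{NN},0)+\Phi(u-u_{NN}).
\]

\subsection{The upper bound}

The exponent $\frac14$ in \cite{BCHI} results from composing a $\frac12$-H\"older estimate for $\beta$ with the square root. We avoid this loss by estimating the increments of $\beta$ and $\|\beta\|^2$ together.

\begin{lemma}\label{lem:Phi}
For all $v,\tilde v\in\R^d$,
\[
\|\Phi(v)-\Phi(\tilde v)\|^2\le5\max\{\|v\|,\|\tilde v\|\}\,\|v-\tilde v\|.
\]
Moreover, $\Phi$ is Lipschitz, with a constant depending on $\Pi$, $\mathcal{C}$, and $\kappa$.
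\end{lemma}

\begin{proof}
Write $z=\beta(v)$ and $\tilde z=\beta(\tilde v)$. We may assume that $\|z\|\ge\|\tilde z\|$. We may also assume that $v\ne0$, since $\|\Phi(\tilde v)\|=\|\tilde v\|$. The optimality conditions for \eqref{eq:beta} give $a\in\R^{\mathcal{C}}$ such that, with $y=\sum_wa_ww$,
\[
z=\Pi y\qquad\text{and}\qquad\|z\|^2=\ip{v}{y}-\kappa\|v\|\|a\|_1.
\]
Convex hull distortion gives $\|y\|\le\|z\|+\frac\kappa6\|a\|_1$. Hence
\[
\tfrac56\kappa\|v\|\|a\|_1\le\|v\|\|z\|-\|z\|^2\le\tfrac14\|v\|^2.
\]
It follows that $\kappa\|a\|_1\le\frac3{10}\|v\|$ and $\|y\|+\kappa\|a\|_1\le\frac32\|v\|$.

Since $\tilde z$ is feasible for $\tilde v$, we have $\ip{\tilde z}{z}\ge\ip{\tilde v}{y}-\kappa\|\tilde v\|\|a\|_1$. Therefore
\[
\|z-\tilde z\|^2+\|z\|^2-\|\tilde z\|^2=2\ip{z-\tilde z}{z}\le2\big(\|y\|+\kappa\|a\|_1\big)\|v-\tilde v\|\le3\|v\|\|v-\tilde v\|.
\]
The first assertion follows, because
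\[
\|\Phi(v)-\Phi(\tilde v)\|^2\le\|z-\tilde z\|^2+\big(\|z\|^2-\|\tilde z\|^2\big)+\big|\|v\|^2-\|\tilde v\|^2\big|.
\]

For a fixed matrix $B$, the point of minimum norm in $\{z\colon Bz\le b\}$ is a Lipschitz function of $b$ on the set where this polyhedron is nonempty \cite{Yen}. So $\beta$ is Lipschitz. If $z^*$ is the vector given by Lemma~\ref{lem:known}(b) with $\gamma=\kappa/6$, then $(1-\frac\kappa2)z^*$ is feasible in \eqref{eq:beta}. Thus $\|\beta(v)\|\le(1-\frac\kappa2)\|v\|$. Since $\sqrt{s^2-t^2}$ is Lipschitz on the cone $0\le t\le(1-\frac\kappa2)s$, the map $\Phi$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exponent}(i)]
By \cite[Theorem 4.8(8)]{Federer}, the map $u\mapsto u_{NN}$ is $L$-Lipschitz on $X_r$. Hence both $u\mapsto\Pi u_{NN}$ and $u\mapsto u-u_{NN}$ are $2L$-Lipschitz there. Since $\|u-u_{NN}\|<r$, both assertions follow from Lemma~\ref{lem:Phi}.
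\end{proof}

\subsection{The lower bound}

We find a set of constraints whose normals are independent but nearly dependent. We then choose a query at which all of them are active.

\begin{proof}[Proof of Theorem \ref{thm:exponent}(ii)]
Put $w_i=(e_i-e_n)/\sqrt2$ and $b_i=\Pi w_i$ for $1\le i\le n$, so that $w_n=0$ and $\|b_i\|\le2$. Then $S_X=\{w_i-w_j\colon i\ne j\}$. Distinct points of $S_X$ are at distance at least one, so $\mathcal{C}=S_X$.

For distinct $i,j<n$, the norms of $b_i$, $b_j$, and $b_i-b_j$ are all within $\kappa/6$ of one. Hence $b_1,\dots,b_{n-1}$ are nonzero and pairwise non-parallel. Apply Theorem~\ref{thm:circuit} to them, and put $J=I\setminus\{j\}$. The matrix $B$ with columns $(b_i)_{i\in J}$ is injective, so $|J|\le m$. It maps $(\alpha_i)_{i\in J}$ to $-\alpha_jb_j$. Its least singular value $\lambda$ thus satisfies
\[
0<\lambda\le\frac{2|\alpha_j|}{|\alpha_k|}\le\frac{Cm^4}n.
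\]
Let $\zeta\in\R^J$ be a unit vector with $B^TB\zeta=\lambda^2\zeta$. Put
\[
\nu=\frac\kappa{2\sqrt m},\qquad t=\frac\nu{8m},\qquad z^s=tB(\mathbf{1}+s\zeta)\quad\text{for }s\in\{0,1\},
\]
where $\mathbf{1}$ is the all-ones vector. Each $z^s$ is a combination of the $b_i$, $i\in J$, with coefficients in $[0,2t]$. Hence $|\ip{z^s}{b_i}|\le8tm=\nu$ for all $i$.

Define the first $n$ coordinates of $v^s\in\R^{n+1}$ by
\[
v^s_i=\begin{cases}
\sqrt2\,\big(\nu+\ip{z^s}{b_i}\big)&\text{if }i\in J,\\
-\sqrt2\,(\kappa-\nu)&\text{if }i=n,\\
0&\text{otherwise.}
\end{cases}
\]
Their squares sum to at most $8m\nu^2+2\kappa^2=4\kappa^2\le\frac1{25}$. Choose $v^s_{n+1}>0$ so that $\|v^s\|=1$.

We claim that $\beta(v^s)=z^s$. The residual $\ip{v^s}{w_i}-\ip{z^s}{b_i}$ equals $\kappa$ for $i\in J$, equals $0$ for $i=n$, and lies in $[\kappa-2\nu,\kappa]\subseteq[0,\kappa]$ for all other $i$. Any two residuals thus differ by at most $\kappa$, so $z^s$ is feasible. Every feasible $z$ satisfies
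\[
\ip{z}{b_i}\ge\ip{v^s}{w_i}-\kappa=\ip{z^s}{b_i}\quad\forall\,i\in J.
\]
Since $z^s$ is a nonnegative combination of these $b_i$, we get $\ip{z}{z^s}\ge\|z^s\|^2$. Hence $\|z\|\ge\|z^s\|$, which proves the claim.

We have $\|z^1-z^0\|=t\lambda$. The first $n$ coordinates of $v^1-v^0$ form a vector of norm $\sqrt2\,t\|B^TB\zeta\|=\sqrt2\,t\lambda^2$. The last coordinate changes by no more than this, because $p\mapsto\sqrt{1-\|p\|^2}$ is $1$-Lipschitz for $\|p\|\le\frac15$. So $0<\|v^1-v^0\|\le2t\lambda^2$.

Finally, let $u=e_n+\frac14v^0$ and $\tilde u=e_n+\frac14v^1$. Both points have $e_n$ as their unique nearest neighbor, and
\[
0<\|u-\tilde u\|\le t\lambda^2\le Cm^8n^{-2}.
\]
Since $\beta$ is positively homogeneous,
\[
\|f(u)-f(\tilde u)\|\ge\frac{t\lambda}4\ge\frac{\sqrt t}4\,\|u-\tilde u\|^{1/2}.
\]
As $t=\kappa/(16m^{3/2})$, this is the stated bound.
\end{proof}

\begin{remark}
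Both arguments apply to the variant used in \cite{BCHI} for finite sets. There $u_{NN}$ and $\mathcal{C}$ are constant on each open Voronoi cell, so Lemma~\ref{lem:Phi} shows that the embedding is Lipschitz on each cell. The lower bound is unchanged, since the optimality of $z^s$ uses only secants issuing from $e_n$.
\end{remark}

\end{document}
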